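\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Capacity Formula for Distributed Storage Systems with Clusters and Separate Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a distributed storage system (DSS) under functional repair is the least min-cut of its information flow graphs. Wang, Wang, Luo and Shum determined it for systems with clusters of $R$ nodes and one separate node. In their model any $k$ nodes recover the file, and a failed node is repaired from $d\geq k$ helpers. The helpers include all other nodes of its cluster, each of which sends at least as much as an outside helper. We give a short, self-contained proof of their formula for the same range of parameters. It consists of one matching lemma, one estimate for an arbitrary cut, and one graph attaining the estimate. The proof allows any number of separate nodes. It also shows that adding a separate node to a cluster DSS preserves the capacity if $R\mid k$ and cannot increase it otherwise, and it determines exactly when the decrease is strict.
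\end{abstract}

\section{Introduction}

A distributed storage system (DSS) spreads a coded file over $n$ nodes so that any $k$ of them can recover it. When a node fails, a newcomer replaces it using data from $d$ helpers. Dimakis \emph{et al.}~\cite{Dimakis} described this process by information flow graphs. For nodes that store $\alpha$ symbols and helpers that send $\beta$ symbols, they found the capacity $\sum_{i=1}^k\min\{\alpha,(d+1-i)\beta\}$.

In data centers, traffic inside a cluster is cheaper than traffic between clusters. Sohn \emph{et al.}~\cite{Sohn} therefore introduced an intra-cluster bandwidth $\beta_I$ and a cross-cluster bandwidth $\beta_C\leq\beta_I$. They determined the capacity for equal clusters and $d=n-1$. Wang, Wang and Luo~\cite{WWL} treated $k\leq d\leq n-1$ and introduced systems with clusters and separate nodes (CSN-DSSs). Wang, Wang, Luo and Shum~\cite{WWLS} then obtained the capacity with one separate node (their Theorem~3) and compared it with that of the cluster DSS (their Theorem~4). The tradeoff with several separate nodes was later studied in~\cite{WLS}. We have seen only the abstract of that paper, and we claim no priority for this case.

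The proof in~\cite{WWLS} optimizes the failure pattern in stages. It starts from two results of~\cite{WWL}, one on the order of the failures and one on their distribution among the clusters. Both are adapted to a separate node in a fixed position. That node is then moved to the end of the order one step at a time, with a case analysis on $\alpha$. Finally, the outcome is compared with the patterns that avoid the separate node.

We replace these stages by a direct bound on an arbitrary cut. Every helper sends $\beta_C$, and a helper in the newcomer's cluster sends a surplus $\beta_I-\beta_C$. The first part does not depend on the clusters. The surplus is controlled by cutting one fixed list of integers into consecutive blocks, which treats all distributions, all orders and all positions of the separate node at once.

Several ingredients are due to others. Examining a cut in chronological order is the method of~\cite{Dimakis}, and the extremal failure pattern is that of~\cite{Sohn,WWL,WWLS}. For a fixed distribution without separate nodes, the proof of \cite[Theorem~1]{WWL} already compares tail sums of the number of all helper edges and of the number of intra-cluster ones. The splitting of $\beta_I$ also underlies the global and local symbols of the codes in~\cite{SCM}, which are analysed by majorization. Our contribution is the block matching of Lemma~\ref{lem:match} and its direct application to a cut. No result of these papers is used in the proofs.

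Section~\ref{sec:pre} describes the model, and Section~\ref{sec:cap} contains the whole proof of the capacity formula. Section~\ref{sec:trade} derives the tradeoff between storage and repair bandwidth. Section~\ref{sec:comp} determines the effect of adding a separate node. Section~\ref{sec:uneq} extends the formula to clusters of unequal sizes when all newcomers still use the same number of helpers.

\section{Preliminaries}\label{sec:pre}

\subsection{The CSN-DSS model}\label{sub:model}

We use the model of~\cite{WWLS}. There are $n=LR+E$ nodes, forming $L$ clusters of $R$ nodes and $E\geq0$ separate nodes. Each node stores $\alpha$ symbols. A \textbf{group} is a cluster or a single separate node, and two distinct nodes of one group are \textbf{mates}.

Nodes fail one at a time and are repaired functionally. The newcomer takes the place of the failed node and contacts $d$ other nodes, which must include all its mates. It receives $\beta_I$ symbols from each mate and $\beta_C$ symbols from each remaining helper. Thus a cluster node has $d_I=R-1$ intra-cluster helpers and $d_C=d-d_I$ cross-cluster helpers, while a separate node has $d$ cross-cluster helpers. Throughout, $\alpha,\beta_C\geq0$ and
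\begin{equation}\label{eq:assume}
\max\{k,R-1\}\leq d\leq n-1,\qquad \delta\triangleq\beta_I-\beta_C\geq0.
\end{equation}

\subsection{Information flow graph (IFG)}

A node passes through successive \textbf{versions}: the original one, and a newcomer for each of its repairs. In the IFG, a version $x$ is an edge $x_{in}\to x_{out}$ of capacity $\alpha$. The source $S$ has an edge of infinite capacity to $x_{in}$ for each original version $x$. A newcomer $x$ has an edge $y_{out}\to x_{in}$ from the current version $y$ of each helper, of capacity $\beta_I$ for a mate and $\beta_C$ otherwise. The data collector $DC$ has edges of infinite capacity from the output vertices of the current versions of $k$ distinct nodes.

A \textbf{cut} is a partition $(V,\overline V)$ of the vertices with $S\in V$ and $DC\in\overline V$. An edge from $V$ to $\overline V$ \textbf{crosses} the cut, and the \textbf{value} of the cut is the total capacity of these edges.

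\subsection{Problem formulation}\label{sub:problem}

As in~\cite{WWLS}, the \textbf{capacity} $\mathbb C$ is the least value of a cut in any IFG. The minimum ranges over all finite failure sequences, helper sets and data collectors.

For $E=1$, the answer in~\cite{WWLS} is stated through a repair sequence $\bm\pi^{(k)}$. Select the separate node, and select $k-1$ more nodes by filling cluster~1, then cluster~2, and so on. Repair the first selected node of each cluster, then the second of each, and so on, leaving the separate node to the end. Each newcomer has all earlier newcomers among its helpers. Let $w_i(\bm\pi^{(k)})$ be the total capacity of the edges entering the $i$-th newcomer from original versions. Theorem~3 of~\cite{WWLS} states that
\begin{equation}\label{eq:source}
\mathbb C=\sum_{i=1}^k\min\big\{\alpha,w_i(\bm\pi^{(k)})\big\}.
\end{equation}

\subsection{Labels and weights}\label{sub:labels}

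List the nodes group by group: first the separate nodes, then clusters $1,\dots,L$. The \textbf{label} of a node is the number of its mates that follow it in the list. The labels therefore read
\begin{equation}\label{eq:list}
\underbrace{0,\dots,0}_{E},\ \underbrace{R-1,\dots,1,0}_{\text{cluster }1},\ \dots,\ \underbrace{R-1,\dots,1,0}_{\text{cluster }L}.
\end{equation}
Let $a_1^*\geq\dots\geq a_k^*$ be the first $k$ labels, sorted, and define the \textbf{weights}
\begin{equation}\label{eq:w}
w_i\triangleq(d+1-i)\beta_C+a_i^*\delta,\qquad 1\leq i\leq k.
\end{equation}
Note that $w_1\geq\dots\geq w_k$.

\section{The capacity of CSN-DSSs}\label{sec:cap}

Lemma~\ref{lem:match} compares an arbitrary sequence of nodes with the list~(\ref{eq:list}). Proposition~\ref{prop:lower} uses it to bound every cut, and Proposition~\ref{prop:upper} attains the bound.

\begin{lemma}\label{lem:match}
Let $v_1,\dots,v_k$ be distinct nodes, and let $a_i$ be the number of mates of $v_i$ outside $\{v_1,\dots,v_{i-1}\}$. There is a permutation $\sigma$ of $\{1,\dots,k\}$ such that $a_i\geq a^*_{\sigma(i)}$ for all $i$.
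\end{lemma}

\begin{proof}
Suppose that $s_0$ of the nodes are separate and $s_\ell$ lie in cluster $\ell$. Cut the first $k$ labels of~(\ref{eq:list}) into consecutive blocks of lengths $s_0,s_1,\dots,s_L$. Block $0$ consists of zeros because $s_0\leq E$. Match it with the separate nodes among the $v_i$.

For $\ell\geq1$, block $\ell$ has length at most $R$, so its positive labels are distinct. Hence its $h$-th largest label is at most $R-h$. Match this label with the $h$-th of the $v_i$ that lie in cluster $\ell$, for which $a_i=R-h$.
\end{proof}

For instance, let $R=4$, $E=1$, $k=9$, and take three nodes from each of three clusters. The blocks are $(0,3,2)$, $(1,0,3)$ and $(2,1,0)$. Once sorted, each is termwise at most $(3,2,1)$.

\begin{proposition}\label{prop:lower}
Every cut of every IFG has value at least $\sum_{i=1}^k\min\{\alpha,w_i\}$.
\end{proposition}

\begin{proof}
Let $(V,\overline V)$ be a cut of finite value. Mark a node if it has a version $x$ with $x_{out}\in\overline V$, and represent it by its earliest such version. The $k$ nodes read by $DC$ are marked. Order the marked nodes by the creation times of their representatives, with original versions first in any order. Let $v_1,\dots,v_k$ be the first $k$ of them, and let $x^1,\dots,x^k$ be their representatives. Define $a_i$ and $\sigma$ as in Lemma~\ref{lem:match}, and put
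\[
T=\{i: x^i_{in}\in\overline V\},\qquad m=k-|T|.
\]

If $i\notin T$, the edge $x^i_{in}\to x^i_{out}$ crosses the cut and contributes $\alpha$.

If $i\in T$, then $x^i$ is a newcomer, because no edge of infinite capacity crosses the cut. A helper whose edge to $x^i_{in}$ starts in $\overline V$ is marked and has a representative older than $x^i$, so it is one of $v_1,\dots,v_{i-1}$. The edges from all other helpers cross the cut. There are at least $d+1-i$ such edges, and $a_i$ of them come from mates. They contribute at least $(d+1-i)\beta_C+a_i\delta$.

No edge has been counted twice. By Lemma~\ref{lem:match}, the value of the cut is at least
\[
m\alpha+\beta_C\sum_{i\in T}(d+1-i)+\delta\sum_{i\in T}a^*_{\sigma(i)}.
\]
Each of the two sums takes $k-m$ terms from a non-increasing sequence of length $k$, so it is at least the sum of the last $k-m$ terms. The value is therefore at least
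\[
m\alpha+\sum_{i=m+1}^k w_i\ \geq\ \sum_{i=1}^k\min\{\alpha,w_i\}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Some IFG has a cut of value $\sum_{i=1}^k\min\{\alpha,w_i\}$.
\end{proposition}

\begin{proof}
Select the first $k$ nodes of the list. Order them as $v_1,\dots,v_k$ so that $v_i$ has label $a_i^*$, with ties broken arbitrarily. Inside a group this order agrees with the list, so $v_i$ has exactly $a_i^*$ mates outside $\{v_1,\dots,v_{i-1}\}$. Let $H_i$ consist of $v_1,\dots,v_{i-1}$ and all mates of $v_i$. Then $|H_i|=i-1+a_i^*$.

We check that $|H_i|\leq d$. If $v_1,\dots,v_i$ lie in one group, then $H_i$ is the set of mates of $v_i$, and~(\ref{eq:assume}) applies. Otherwise one of them lies in a completely selected group, since at most one group is partly selected. Its label is at least $a_i^*$, so that group has nodes labelled $0,\dots,a_i^*-1$. These all come after $v_i$, which gives $i+a_i^*\leq k\leq d$.

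Since $d\leq n-1$, we can extend $H_i$ to a set of $d$ helpers for $v_i$. Repair $v_1,\dots,v_k$ in turn with these helpers, and connect $DC$ to the newcomers $x^1,\dots,x^k$. Exactly $d+1-i$ edges enter $x^i_{in}$ from original versions, and $a_i^*$ of them come from mates. Their total capacity is $w_i$.

Let $\overline V$ consist of $DC$, all $x^i_{out}$, and those $x^i_{in}$ with $w_i<\alpha$. The crossing edges that end in $x^i_{in}$ or $x^i_{out}$ have total capacity $\min\{\alpha,w_i\}$, and no other edge crosses.
\end{proof}

\begin{theorem}\label{thm:cap}
A CSN-DSS that satisfies~(\ref{eq:assume}) and has $E\geq0$ separate nodes has capacity
\begin{equation}\label{eq:cap}
\mathbb C=\sum_{i=1}^k\min\big\{\alpha,\ (d+1-i)\beta_C+a_i^*(\beta_I-\beta_C)\big\}.
\end{equation}
For $E=1$ we have $w_i=w_i(\bm\pi^{(k)})$, so~(\ref{eq:source}) holds.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:lower} and~\ref{prop:upper} give~(\ref{eq:cap}). For $E=1$, the sequence $\bm\pi^{(k)}$ selects the first $k$ nodes of the list and repairs them in order of non-increasing label. It is thus one of the sequences allowed in the proof of Proposition~\ref{prop:upper}, where the capacity entering the $i$-th newcomer from original versions was found to be $w_i$.
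\end{proof}

\section{Tradeoffs for the CSN-DSS and cluster DSS models}\label{sec:trade}

Because the weights are non-increasing, (\ref{eq:cap}) can be written as
\[
\mathbb C=\min_{0\leq m\leq k}\Big(m\alpha+\sum_{i>m}w_i\Big).
\]
Hence a file size $\mathcal M$ satisfies $\mathcal M\leq\mathbb C$ if and only if $\mathcal M\leq\sum_{i=1}^k w_i$ and
\begin{equation}\label{eq:trade}
\alpha\geq\max_{1\leq m\leq k}\frac1m\Big(\mathcal M-\sum_{i>m}w_i\Big).
\end{equation}
The cluster DSS is the case $E=0$.

For $E=1$, write $k-1=qR+r$ with $0\leq r<R$. Among the $k-1$ selected cluster nodes, each of the labels $R-1,\dots,R-r$ occurs $q+1$ times and each smaller label occurs $q$ times. Therefore
\[
a_i^*=\begin{cases}
R-\lceil i/(q+1)\rceil, & 1\leq i\leq(q+1)r,\\
\lfloor (k-1-i)/q\rfloor, & (q+1)r<i\leq k-1,\\
0, & i=k.
\end{cases}
\]
Substituting in $w_i=a_i^*\beta_I+(d_C+R-i-a_i^*)\beta_C$ gives the explicit weights of \cite[Eq.~(15)]{WWLS}, where $w_i$ is written $w^*_{k-i+1}$.

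\section{Comparison of CSN-DSSs with and without an added separate node}\label{sec:comp}

Adding a separate node puts a zero at the front of~(\ref{eq:list}). Its only effect on the first $k$ labels, as a multiset, is to replace the $k$-th label by zero.

\begin{example}
We revisit the two examples of~\cite{WWLS}, with $R=4$, $L=3$ and $E=0$. For $k=8$ the $k$-th label is already $0$, and nothing changes. For $k=9$ it is $3$, and the sorted labels change from $(3,3,3,2,2,1,1,0,0)$ to $(3,3,2,2,1,1,0,0,0)$. Each of $w_3$, $w_5$ and $w_7$ drops by $\delta$.
\end{example}

\begin{theorem}\label{thm:comp}
Let a CSN-DSS that satisfies~(\ref{eq:assume}) have $E$ separate nodes and capacity $\mathbb C$. Let $\mathbb C'$ be the capacity after one separate node is added, with $k,L,R,d,\alpha,\beta_I,\beta_C$ unchanged.
\begin{itemize}
\item If $k\leq E$ or $R\mid k-E$, then $\mathbb C'=\mathbb C$.
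\item Otherwise $\mathbb C'\leq\mathbb C$. The inequality is strict if and only if
\begin{equation}\label{eq:strict}
\beta_I>\beta_C\quad\text{and}\quad\alpha>(d+1-p)\beta_C,
\end{equation}
where $p=k-E-\lfloor(k-E)/R\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
In the first case the $k$-th label is zero, so the weights do not change.

In the second case a positive label is replaced by zero. The new sorted labels and weights satisfy $a_i'\leq a_i^*$ and $w_i'\leq w_i$, so $\mathbb C'\leq\mathbb C$ by Theorem~\ref{thm:cap}. The number of positive labels among the first $k$ falls from $p$ to $p-1$. Hence $w_i'=w_i$ for $i>p$, and
\[
w_p'=(d+1-p)\beta_C\leq w_p-\delta.
\]
If~(\ref{eq:strict}) holds, the $p$-th term of~(\ref{eq:cap}) decreases strictly. If $\delta=0$, no weight changes. If $\alpha\leq w_p'$, the first $p$ terms equal $\alpha$ in both systems, and the remaining terms agree.
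\end{proof}

The case $E=0$ gives Theorem~4 of~\cite{WWLS}. The reduction proved there for $R\nmid k$ is the inequality $\mathbb C'\leq\mathbb C$, and~(\ref{eq:strict}) says when it is strict.

\section{Clusters of unequal sizes}\label{sec:uneq}

Only Lemma~\ref{lem:match} used the equality of the cluster sizes, and the lemma survives if the groups are listed from smallest to largest. The following extension is not needed for the results above.

\begin{theorem}\label{thm:uneq}
Let the $n$ nodes form groups of sizes $R_1\leq\dots\leq R_N$. Suppose that every newcomer has $d$ helpers, including all its mates, and receives $\beta_I$ from each mate and $\beta_C$ from each other helper. Assume $\beta_I\geq\beta_C$ and $\max\{k,R_N-1\}\leq d\leq n-1$. Then~(\ref{eq:cap}) holds, where $a_1^*\geq\dots\geq a_k^*$ are the first $k$ terms, sorted, of
\[
R_1-1,\dots,0,\ \ R_2-1,\dots,0,\ \ \dots,\ \ R_N-1,\dots,0.
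\]
\end{theorem}

\begin{proof}
The two propositions use only Lemma~\ref{lem:match} and the fact that no node has more than $d$ mates. The lemma is verified for these labels in the Appendix.
\end{proof}

\section{Conclusions}

In the model of~\cite{WWLS}, the capacity is determined by the first $k$ terms of the list~(\ref{eq:list}). A block matching shows that no sequence of nodes has smaller intra-cluster counts, and this bounds every cut directly. The capacity formula, the tradeoff and the effect of an added separate node all follow. The argument relies on $\beta_I\geq\beta_C$, on a common number of helpers, and on all mates taking part in each repair. It does not address exact repair or code constructions.

\appendix[Proof of Lemma~\ref{lem:match} for unequal sizes]

Let $s_\ell$ of the nodes $v_1,\dots,v_k$ lie in group $\ell$. Cut the first $k$ labels into consecutive blocks of lengths $s_1,\dots,s_N$. Since $s_1+\dots+s_\ell\leq R_1+\dots+R_\ell$, block $\ell$ lies within the first $\ell$ groups of the list. Its labels are therefore at most $R_\ell-1$.

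Let $t$ be the $h$-th largest label of block $\ell$, so that the block has at least $h$ labels that are $\geq t$. If all its labels $\geq t$ come from one group, they are distinct, and $h\leq R_\ell-t$. Otherwise the block also contains the labels $t-1,\dots,0$ of the earliest group that supplies one of them, and $h+t\leq s_\ell\leq R_\ell$.

In both cases $t\leq R_\ell-h$. Match $t$ with the $h$-th of the $v_i$ that lie in group $\ell$, for which $a_i=R_\ell-h$. \hfill$\square$

\end{document}
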